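# On the strength of relaxations for discrete optimization with ordering

Claude

*Autonomous unpublished manuscript*

**Abstract** The polytope of the simple ordering problem is described by exponentially many staircase inequalities. We ask how well it can be approximated by $M$ arbitrary linear inequalities in the same variables. For $n$ elements, $n$ positions and $n\le M\le 2^n$, the best possible integrality gap is shown to have order $n/(\log M\,\log(2n/\log M))$. In particular, the best relaxations of polynomial size have gap $\Theta(n/\log^2 n)$. The lower bound comes from a random staircase that has few points in common with any fixed one. The matching relaxations are obtained by a probabilistic construction.

**Keywords** Ordering problems · Staircase inequalities · Integrality gap

## 1 Introduction

Many combinatorial optimization problems have a complete linear description that is too large to be written down. One may add variables, generate constraints during the solution process, or select a manageable set of valid inequalities in advance. This paper measures what is lost by the third option in a basic model of optimization with ordering.

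The model is the *Simple Ordering Problem* (SOP) of Fernández et al. (2013). Some of $n$ sorted elements are to be assigned to $p$ positions, respecting their order, so that the total weight is maximum. Those authors start from a formulation with $np$ assignment variables and strengthen its ordering constraints several times. Their families of polynomial size leave fractional vertices, whereas their final family, the *staircase inequalities*, is exponentially large and describes the convex hull. It is natural to ask whether some other small family, perhaps with general coefficients, comes close to the convex hull.

Formulations without additional variables have been studied for other problems. Kaibel and Weltge (2015) bound the size of integer programming formulations, and Faenza and Sanità (2015) rule out polynomial-size relaxation schemes for knapsack polytopes. For symmetric convex bodies in dimension $N$, Barvinok (2014) obtains approximations of polynomial size within a factor $O(\sqrt N)$. For the SOP with $n=p$, a factor of this order is already given by the $n$ constraints that allow one element per position. We know of no earlier study of the trade-off between size and gap for the SOP.

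Let $\Gamma(n,p,M)$ be the best integrality gap attainable with $M$ inequalities in the assignment variables. Our main result is that, for $n\ge4$ and $n\le M\le 2^n$,

$$\Gamma(n,n,M)=\Theta\left(\frac{n}{\log M\,\log(2n/\log M)}\right).\tag{1}$$

Thus no reinforcement of polynomial size in these variables has gap $o(n/\log^2n)$. The upper bound is perhaps the less expected half. Listing all contiguous staircases of logarithmic length gives gap $O(n/\log n)$, and (1) shows that a second logarithm can be gained.

The closest work in method concerns intersections of random lattice paths. Benjamini et al. (1998) and Häggström and Mossel (1998) construct unpredictable paths by inserting randomness at all scales, and Arias-Castro et al. (2008) use such paths in finite planar lattices. Korsky (2026) combines a multiscale path with high moments and a union bound to obtain lattice paths of length $n$ with $O(\log^3n)$ points on any line. Our lower bound follows this general scheme. To reach the exact order, we allow the staircase to have holes and we keep track of a logarithmic gain in Gaussian conditional variances.

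Section 2 introduces the relaxations and proves the lower bound in (1). It also gives a stronger bound for $n\ge p^4$. Section 3 constructs relaxations attaining (1), and Section 4 contains some conclusions.

## 2 Relaxations of the simple ordering problem and their gap

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $x(S)=\sum_{z\in S}x_z$, and $\mathbf 1_S$ is the incidence vector of $S$.

We number the elements in reverse order and give the grid $\{1,\dots,n\}\times\{1,\dots,p\}$ the componentwise partial order. The feasible solutions of the SOP, called *ordered sequences*, are then the antichains of the grid. The *staircases* are its chains, and the maximal staircases are the monotone lattice paths from $(1,1)$ to $(n,p)$. By Theorem 2.1 of Fernández et al. (2013) (see also Stanley 1986), the convex hull of the ordered sequences is

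$$P_S=\{x\ge0:\ x(H)\le1\text{ for every staircase }H\}.\tag{2}$$

**Definition 2.1** A *relaxation of size $M$* is a polytope $Q\supseteq P_S$ defined by $0\le x\le1$ and at most $M$ further linear inequalities. Its *gap* is the least $\rho$ such that $\max_Q d\cdot x\le\rho\max_{P_S}d\cdot x$ for every objective $d$. The infimum of these gaps is $\Gamma(n,p,M)$.

The gap is at most $\rho$ exactly when $Q\subseteq\rho P_S$, that is, when $x(H)\le\rho$ for all $x\in Q$ and all staircases $H$. Restriction to a subgrid shows that $\Gamma$ is nondecreasing in $n$ and $p$.

**Definition 2.2** A vector $a\ge0$ is *valid* if $a(F)\le1$ for every ordered sequence $F$. A finite family $\mathcal A$ of nonnegative vectors *covers $S$ at cost $\rho$* if $\mathbf 1_S\le\sum_{a\in\mathcal A}\lambda_a a$ for some $\lambda\ge0$ with $\sum_a\lambda_a\le\rho$.

If $M$ valid vectors cover every staircase at cost $\rho$, then the inequalities $a\cdot x\le 1$ show that $\Gamma(n,p,M)\le\rho$.

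*Remark 2.1* We use two consequences of linear programming duality.

1. By (2), every valid vector is dominated by a convex combination of incidence vectors of staircases. A basic dual solution uses at most $np$ of them.
2. A family $\mathcal A$ covers $S$ at cost $\rho$ if and only if, for every $x\ge0$ supported on $S$, some $a\in\mathcal A$ satisfies $a\cdot x\ge x(S)/\rho$.

The first lemma turns an intersection estimate into a bound for all relaxations.

**Lemma 2.1** *Let $M\ge4$, $m=\lceil\log M\rceil$ and $B\ge1$. Let $Z$ be a random subset of the grid which, with probability at least $1/2$, contains a staircase with at least $s$ points. If*

$$\mathbb E\binom{|Z\cap H|}{m}\le B^m\quad\text{for every staircase }H,$$

*then $\Gamma(n,p,M)\ge s/(5mB)$.*

*Proof* Let $Q$ be a relaxation of size $M$, and let $a\cdot x\le b$ be one of its inequalities. Subsets of ordered sequences are ordered sequences, so $b\ge0$ and the inequality remains true on $P_S$ when the negative entries of $a$ are replaced by zero. If $b=0$, the resulting vector is zero. Hence there are valid vectors $a_1,\dots,a_M$ such that $Q$ contains every $x$ with $0\le x\le 1$ and $a_i\cdot x\le1$ for all $i$.

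The function $\phi(y)=\max(y-m,0)^m$ is convex and nondecreasing, and $\phi(j)\le m!\binom jm$ for integers $j\ge0$. Remark 2.1(1) and Jensen's inequality give $\mathbb E\,\phi(a_i(Z))\le(mB)^m$. By Markov's inequality,

$$\Pr\big(a_i(Z)>m+4mB\big)\le4^{-m}\le M^{-2}.$$

Since $1/M<1/2$, some outcome $Z$ contains a staircase $S$ with $|S|\ge s$ and satisfies $a_i(Z)\le5mB$ for all $i$. Then $x=\mathbf 1_S/(5mB)$ belongs to $Q$, and $x(S)\ge s/(5mB)$. □

We now construct $Z$ for $p=n$. Put $T=\lfloor n/3\rfloor$ and assume that $2\le m\le T/2$. Let $\ell=2^D$ be the largest power of two not exceeding $T/m$. Then $D\ge1$ and $T/(m\ell)<2$.

For each of the $D+1$ *meshes* $h\in\{1/4,1/2,1,\dots,\ell/4\}$ and each $u\in h\mathbb Z$, consider the hat function $\varphi_{h,u}(t)=\max(h-|t-u|,0)$. With independent standard normal variables $\xi_{h,u}$, define

$$f(t)=\beta\sum_{h,u}\xi_{h,u}\,\varphi_{h,u}(t),\qquad \beta=\frac1{100\sqrt{D+1}}.$$

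The sum is finite on every bounded interval. Let $Z$ consist of those points

$$z_t=\big(T+t+\lfloor f(t)\rfloor,\ T+t-\lfloor f(t)\rfloor\big),\qquad t=1,\dots,T,$$

that lie in the grid. We extract a staircase from $Z$ by the classical covering argument behind the Hardy–Littlewood maximal inequality.

**Lemma 2.2** *With probability at least $1/2$, the set $Z$ contains a staircase with at least $T/2$ points.*

*Proof* Outside the breakpoints, $f'(t)$ is centered with variance $2\beta^2(D+1)$, so $\mathbb E|f'(t)|\le1/50$. Moreover $\operatorname{Var}f(t)\le\beta^2\sum_hh^2\le10^{-4}T^2$.

Call an interval $[s,t]$ with integer ends $1\le s<t\le T$ *steep* if $|f(t)-f(s)|>t-s$. Choose a minimal subfamily of the steep intervals with the same union. No point lies in three of its members, and each member contains at most $2(t-s)\le2\int_s^t|f'|$ integers. Therefore the union contains at most $4\int_1^T|f'|$ integers.

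Discard these integers, together with those $t$ for which $|f(t)|>T$. The expected number discarded is at most $4T/50+10^{-4}T<T/4$. Hence, with probability at least $1/2$, at least $T/2$ integers remain. Their points $z_t$ have coordinates between $1$ and $3T$. If $s<t$ both remain, then $|\lfloor f(t)\rfloor-\lfloor f(s)\rfloor|\le t-s$, and so $z_s\le z_t$. □

The next lemma is a form of local nondeterminism in the sense of Berman (1973). Its logarithmic factor reflects the fact that a single nearby observation does not reveal the slope of $f$.

**Lemma 2.3** *Let $1\le\delta\le R\le\ell$. Let $U$ be a finite set whose points are all at distance at least $\delta$ from $t$, with at most one of them at distance less than $R$. Then*

$$\operatorname{Var}\big(f(t)\mid f(s),\,s\in U\big)\ge c\,\beta^2\delta^2\log(2R/\delta).$$

*Proof* Suppose that a finite combination $g=\sum w_{h,u}\varphi_{h,u}$ vanishes on $U$. The normal variable $\sum w_{h,u}\xi_{h,u}$ is then independent of $(f(s))_{s\in U}$ and has covariance $\beta g(t)$ with $f(t)$. By the Cauchy–Schwarz inequality, the conditional variance is at least $\beta^2g(t)^2/\|w\|_2^2$.

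For each mesh $h$ with $\delta/8<h\le R/4$ we build a combination $g_h$ of hats of mesh $h$. It will vanish on $U$, satisfy $g_h(t)\ge\delta/8$, and have squared coefficient norm at most $150$.

- If no point of $U$ is at distance less than $2h$ from $t$, take $g_h=\varphi_{h,u}+\varphi_{h,u+h}$, where $u\le t<u+h$. Then $g_h(t)=h$, and $g_h$ vanishes outside $(t-2h,t+2h)$.
- Otherwise let $s\in U$ satisfy $|s-t|<2h$. The other points of $U$ are at distance at least $R\ge4h$ from $t$. Take
$$g_h=\operatorname{sign}(t-s)\sum_{u\in h\mathbb Z,\ |u-t|<3h}\frac{u-s}{h}\,\varphi_{h,u}.$$
We have $g_h(y)=\operatorname{sign}(t-s)(y-s)$ for $|y-t|\le2h$, and $g_h(y)=0$ for $|y-t|\ge4h$. Thus $g_h$ vanishes on $U$ and $g_h(t)\ge\delta$. There are at most six coefficients, each of absolute value less than five.

The number $J$ of these meshes is at least $\lfloor\log(2R/\delta)\rfloor\ge\frac12\log(2R/\delta)$. For $g=\sum_hg_h$ we obtain $g(t)\ge J\delta/8$ and $\|w\|_2^2\le150J$, which gives the result. □

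**Proposition 2.1** *Every staircase $H$ satisfies $\mathbb E\binom{|Z\cap H|}{m}\le(CD)^m$.*

*Proof* A staircase has at most one point with coordinate sum $2T+2t$. Hence there are fixed intervals $I_t$ of length one such that $z_t\in H$ implies $f(t)\in I_t$. It suffices to bound

$$\sum_{1\le t_1<\dots<t_m\le T}\Pr\big(f(t_i)\in I_{t_i}\text{ for all }i\big).\tag{3}$$

Fix a term, and put $t_0=0$, $\Delta_i=t_i-t_{i-1}$ and $\delta_i=\min(\Delta_i,\ell)$. Form the Cartesian tree (Vuillemin 1980) of $\delta_1,\dots,\delta_m$. Its root is the leftmost index with largest $\delta_i$, and the indices on the two sides of the root form the two subtrees recursively. Let $R_i=\ell$ if $i$ is the root, and $R_i=\delta_j$ if $j$ is the parent of $i$. Thus $1\le\delta_i\le R_i\le\ell$.

Reveal the values $f(t_i)$ in order of nondecreasing depth. The subtree of $i$ consists of the indices strictly between some $a$ and $b$, where $0\le a<i<b\le m+1$. If $a\ge1$, then $a$ is an ancestor of $i$, so $\Delta_a\ge R_i$. Likewise $\Delta_b\ge R_i$ if $b\le m$. An index $j$ revealed before $i$ lies outside this subtree, and there are three cases:

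- if $j\ge b$, then $t_j-t_i\ge\Delta_b\ge R_i$;
- if $j<a$, then $t_i-t_j\ge\Delta_a\ge R_i$;
- if $j=a$, then $t_i-t_j\ge\Delta_i\ge\delta_i$.

Lemma 2.3 therefore applies at every step. A normal variable with standard deviation $\sigma$ falls in a unit interval with probability at most $1/\sigma$. Since also $\sum_i\Delta_i\le T$, the term under consideration is at most

$$e^m\prod_{i=1}^m\frac{C\,e^{-m\Delta_i/T}}{\beta\,\delta_i\sqrt{\log(2R_i/\delta_i)}}.\tag{4}$$

For any $R\in[1,\ell]$, writing $\delta=\min(\Delta,\ell)$, we have

$$\sum_{\Delta\ge1:\ \delta\le R}\frac{e^{-m\Delta/T}}{\delta\sqrt{\log(2R/\delta)}}\le\sum_{1\le\Delta\le R}\frac1{\Delta\sqrt{\log(2R/\Delta)}}+\frac{T}{m\ell}\le C\sqrt D.\tag{5}$$

For the last inequality, note that the range $R/2^j<\Delta\le R/2^{j-1}$ contributes at most $2/\sqrt j$, for $1\le j\le D+1$.

Now fix the tree and sum (4) over the variables $\Delta_i$, proceeding from the leaves to the root and using (5) each time. The result is at most $(C\sqrt D/\beta)^m$. There are at most $4^m$ binary trees on $m$ nodes, and $1/\beta=O(\sqrt D)$. Hence (3) is at most $(CD)^m$. □

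**Theorem 2.1** *For $4\le M\le2^n$,*

$$\Gamma(n,n,M)\ge\frac{c\,n}{\log M\,\log(2n/\log M)}.$$

*Proof* Let $m=\lceil\log M\rceil$. If $m>T/2$, then $n/\log M=O(1)$ and the bound follows from $\Gamma\ge1$. Otherwise, Lemma 2.2 and Proposition 2.1 allow us to apply Lemma 2.1 with $s=T/2$ and $B=CD$. Finally, $D\le\log(2n/\log M)$. □

By monotonicity, Theorem 2.1 holds for every rectangular grid with $n$ replaced by $\min(n,p)$. When there are many more elements than positions, a simpler construction gives more. It shows that the second logarithm in (1) depends on the shape of the grid.

**Proposition 2.2** *If $n\ge p^4$ and $M\ge4$, then $\Gamma(n,p,M)\ge p/(40\lceil\log M\rceil)$.*

*Proof* Let $k=\lfloor\log p\rfloor$ and work in a subgrid with $2^k$ columns and with rows numbered $0,\dots,16^k-1$. Identify the columns with the leaves of a complete binary tree. Independently give each left edge a uniform digit from $\{0,\dots,7\}$ and each right edge a uniform digit from $\{8,\dots,15\}$. In each column select the row whose base-16 expansion is read along the path from the root. The selected points form a staircase $Z$ with $2^k\ge p/2$ points.

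Fix a staircase $H$ of the subgrid. For each internal node $v$, fix a row $y_v$ such that the points of $H$ in the columns under the left child have row at most $y_v$, and those under the right child have row at least $y_v$. Call $v$ *matched* if the digits on the path to $v$ form a prefix of the $k$-digit expansion of $y_v$.

Suppose that $|Z\cap H|=i\ge2$. The lowest common ancestors of consecutive columns of $Z\cap H$ are $i-1$ distinct matched nodes. Their paths to the root form a subtree with at least $i-2$ edges, all of whose leaves are matched. There are at most $4^j$ subtrees with $j$ edges that contain the root, and each has all its leaves matched with probability at most $8^{-j}$. Hence $\Pr(|Z\cap H|=i)\le8\cdot2^{-i}$, which is also true for $i<2$. For $m\ge2$ it follows that

$$\mathbb E\binom{|Z\cap H|}{m}\le8\sum_i\binom im2^{-i}=16\le4^m.$$

Apply Lemma 2.1 with $B=4$. □

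## 3 Relaxations that attain the lower bound

We first cover staircases that are nowhere close to horizontal or vertical. We then remove this restriction, and finally we concatenate the resulting inequalities so as to use any given budget $M$.

**Definition 3.1** A staircase is *strict* if no two of its points share a row or a column. It is *$\kappa$-regular* if, for any two of its points, the side lengths of the smallest rectangle containing them have ratio at most $\kappa$. Side lengths are counted in rows and columns.

From now on $\kappa=2^{12}$.

*Remark 3.1* Divide a grid into square cells of side $s$. The cells met by a $\kappa$-regular staircase form a $2\kappa$-regular staircase in the grid of cells. Indeed, if the indices of two such cells differ by $\Delta$ and $\Delta'$, then $s(\Delta-1)\le\kappa s(\Delta'+1)$. Hence $\Delta+1\le2\kappa(\Delta'+1)$, and the symmetric inequality holds as well.

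Let $q=8\kappa$ and let $\ell$ be a power of two. Choose, independently and uniformly, a residue $\omega$ modulo $q$, a slope $\sigma\in[1/q,q]$ and an intercept $\tau\in[-q\ell,\ell]$. A *random line* in $\{0,\dots,\ell-1\}^2$ is the set $\Lambda$ of grid points $(u,\lfloor\sigma u+\tau\rfloor)$ with $u\equiv\omega\pmod q$. It is a strict staircase because $\sigma q\ge1$.

The next lemma shows that the weight collected by a random line has large variance. It rests on a logarithmic energy estimate of the kind familiar from the recurrence of planar random walk (Nash-Williams 1959).

**Lemma 3.1** *Let $x\ge0$ have total weight one and be supported on a $2\kappa$-regular staircase of the $\ell\times\ell$ grid. Then $Y=\ell\,x(\Lambda)$ satisfies*

$$0\le Y\le\ell,\qquad \mathbb EY\le1,\qquad \mathbb EY^2\ge c_0\log\ell,$$

*where $c_0>0$ is an absolute constant.*

*Proof* The first assertion is clear. The randomness of $\tau$ gives $\Pr(z\in\Lambda)\le1/\ell$ for every $z$, which proves the second.

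At most $2\kappa$ points of the support have the same first coordinate. Keep a heaviest point for each first coordinate, and then keep a heaviest residue class of first coordinates modulo $q$. The retained weight $X$ is at least $1/(2\kappa q)$. Write $x_u$ for the retained weight at first coordinate $u$.

Let $z=(u,v)$ and $z'=(u+\Delta,v+\Delta')$ be retained points with $\Delta>0$. Since $\Delta\ge q$, regularity gives $1/q\le\Delta'/\Delta\le q/2$. Both points belong to $\Lambda$ whenever

$$\omega\equiv u,\qquad \frac{\Delta'}{\Delta}\le\sigma\le\frac{\Delta'}{\Delta}+\frac1{2\Delta},\qquad v\le\sigma u+\tau<v+\frac12.$$

Therefore $\Pr(z,z'\in\Lambda)\ge c/(\ell(1+\Delta))$. The same bound holds for $z=z'$, where no condition on $\sigma$ is needed. Thus

$$\mathbb EY^2\ge c\,\ell\sum_{u,u'}\frac{x_ux_{u'}}{1+|u-u'|}.\tag{6}$$

For $0\le j\le\log\ell$, split $\{0,\dots,\ell-1\}$ into intervals of length $2^j$. By the Cauchy–Schwarz inequality, the sum of $x_ux_{u'}$ over pairs in a common interval is at least $2^jX^2/\ell$. Multiply by $2^{-j}$ and add over $j$. A pair can occur only when $2^j\ge1+|u-u'|$, so its total coefficient is at most $2/(1+|u-u'|)$. Hence the sum in (6) is at least $X^2\log\ell/(2\ell)$. □

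A standard change of measure now shows that many independent lines collect a constant multiple of their expected weight with a probability that is not too small.

**Lemma 3.2** *Let $Y_1,\dots,Y_k$ be independent, with $0\le Y_i\le\ell$, $\mathbb EY_i\le1$ and $\operatorname{Var}Y_i\ge V\ge5$. For any positive weights $w_i$,*

$$\Pr\Big(\sum_iw_iY_i\ge4\sum_iw_i\Big)\ge\ell^{-2}e^{-25k/V}.$$

*Proof* Assume that $\sum_iw_i=1$. Put $W=\sum_iw_iY_i$ and

$$\psi=\prod_i\left(1+\frac{5(Y_i-\mathbb EY_i)}{\operatorname{Var}Y_i}\right).$$

Then $\psi\ge0$, $\mathbb E\psi=1$, $\mathbb E(\psi Y_i)=\mathbb EY_i+5$ and $\mathbb E\psi^2\le e^{25k/V}$. Since $W\le\ell$,

$$5\le\mathbb E(\psi W)\le4+\ell\,\mathbb E\big(\psi\,\mathbf 1_{\{W\ge4\}}\big)\le4+\ell\sqrt{e^{25k/V}\Pr(W\ge4)}.\qquad\square$$

We apply this gain repeatedly. Fix a power of two $\ell_0$ with $c_0\log\ell_0\ge6$, and define

$$\ell_i=\ell_0^{\,2^i},\qquad N_0=1,\qquad N_i=\ell_1\cdots\ell_i.$$

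Thus $\log N_i=O(2^i)$. When $\ell=\ell_i$, the variable in Lemma 3.1 has variance at least $6\cdot2^i-1\ge5\cdot2^i$.

**Proposition 3.1** *Let $r\ge1$ and $N=N_r$. The $N\times N$ grid has a family of at most $2^{C2^r}$ strict staircases whose incidence vectors cover every $\kappa$-regular staircase at cost $4N/4^r$.*

*Proof* For $0\le i\le r$, divide the grid into $N_i\times N_i$ equal squares, called cells of level $i$. Let $\Lambda_0$ be the whole grid. To obtain $\Lambda_{i+1}$, regard each level-$i$ cell of $\Lambda_i$ as an $\ell_{i+1}\times\ell_{i+1}$ grid of cells of level $i+1$, and keep those lying on an independent random line. The final set $\Lambda_r$ is a strict staircase.

We claim that every $x\ge0$ of total weight one with $\kappa$-regular support satisfies

$$\Pr\left(x(\Lambda_r)\ge\frac{4^r}{2N}\right)\ge\pi:=N^{-2}e^{-60\cdot2^r}.\tag{7}$$

Put $\varepsilon_i=1/(8(r-i)^2)$ for $0\le i<r$. As long as a cell of some level $i<r$ has positive weight less than $\varepsilon_i/N_i$, set $x$ to zero on that cell. Each cell is treated at most once, and a staircase meets fewer than $2N_i$ cells of level $i$. The total loss is therefore at most $2\sum_i\varepsilon_i<1/2$. It suffices to prove (7) for the reduced vector, which we still call $x$.

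Let $E_i$ be the event $x(\Lambda_i)\ge4^i/(2N_i)$. The event $E_0$ is certain. Condition on $\Lambda_0,\dots,\Lambda_i$, where $i<r$, and suppose that $E_i$ holds. Every level-$i$ cell of positive weight has weight at least $\varepsilon_i/N_i$. We can therefore select at most

$$k_i=\frac{4^i}{2\varepsilon_i}=4^{i+1}(r-i)^2$$

cells of $\Lambda_i$, all of positive weight, whose total weight is at least $4^i/(2N_i)$.

For each selected cell $A$, let $Y_A=\ell_{i+1}\,x(\Lambda_{i+1}\cap A)/x(A)$. These variables are independent, and Lemma 3.1 applies to each of them by Remark 3.1. The inequality $\sum_Ax(A)Y_A\ge4\sum_Ax(A)$ implies $E_{i+1}$. By Lemma 3.2 with $V=5\cdot2^{i+1}$, the conditional probability of $E_{i+1}$ is at least

$$\ell_{i+1}^{-2}\exp\big(-10\cdot2^i(r-i)^2\big).$$

Multiplying over $i$ and using $\sum_{j\ge1}j^22^{-j}=6$ proves (7).

Next, consider the nonzero vectors $x\ge 0$ with $\kappa$-regular support, total weight at most one, and entries in $\frac1{4N}\mathbb Z$. There are at most $(N^2+1)^{4N}$ of them. Draw $\lceil(1+4N\ln(N^2+1))/\pi\rceil\le2^{C2^r}$ independent copies of $\Lambda_r$. By (7) and a union bound, there is an outcome in which each of these vectors has at least a fraction $4^r/(2N)$ of its weight on some copy. Take this outcome as the family.

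Finally, let $x\ge0$ have total weight one on a $\kappa$-regular staircase. Rounding its fewer than $2N$ positive entries down to multiples of $1/(4N)$ loses less than $1/2$. Hence some member of the family has $x$-weight at least $4^r/(4N)$, and Remark 2.1(2) completes the proof. □

The irregular parts of a staircase lie in elongated rectangles. These are cheap when the cost of a rectangle is measured by the geometric mean of its sides, which suggests the following induction.

**Proposition 3.2** *Let $r\ge0$ and $n,p\ge b_r:=N_0N_1\cdots N_r$. The $n\times p$ grid has a family of at most $\mu_r$ valid vectors that covers every staircase at cost $16\sqrt{np}/4^r$, where $\mu_0=1$ and $\mu_r\le2^{C2^r}$.*

*Proof* For $r=0$, use the constant vector $1/\min(n,p)$.

Let $r\ge1$ and $N=N_r$. Divide the rows and the columns into $N$ nearly equal intervals each. This gives an $N\times N$ grid of cells. The sides of each cell are at least $b_{r-1}$, and at most $2n/N$ and $2p/N$ respectively. Our family contains two kinds of vectors.

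1. For each strict staircase of cells given by Proposition 3.1, take the vector equal to $N/(2\sqrt{np})$ on those cells and zero elsewhere. It is valid, because an ordered sequence meets at most one of those cells, and does so in at most $2\min(n,p)/N$ points.
2. For each of the at most $N^4$ rectangles made of whole cells, take the family provided by induction for $r-1$, extended by zero.

We may thus set $\mu_r=2^{C2^r}+N_r^4\mu_{r-1}$, which gives $\log\mu_r=O(2^r)$.

Let $H$ be a staircase. The cells that it meets are contained in a maximal staircase $G$ of $2N-1$ cells. A segment of consecutive cells of $G$ that spans a rectangle of $\alpha\times\alpha'$ cells contains $\alpha+\alpha'-1$ cells. Call the segment *skew* if $\max(\alpha,\alpha')>\kappa\min(\alpha,\alpha')$.

The cells of $G$ lying in no skew segment form a $\kappa$-regular staircase. Vectors of the first kind cover all points of these cells at cost

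$$\frac{2\sqrt{np}}N\cdot\frac{4N}{4^r}=\frac{8\sqrt{np}}{4^r}.$$

For the other cells, choose a minimal subfamily of the skew segments with the same union. No cell lies in three of its members, so their spans satisfy $\sum_j(\alpha_j+\alpha_j'-1)\le4N$. Since $\sqrt\kappa=64$, skewness gives $\sqrt{\alpha_j\alpha_j'}\le(\alpha_j+\alpha_j'-1)/64$. If the $j$th spanned rectangle has $n_j$ rows and $p_j$ columns of the original grid, then

$$\sum_j\sqrt{n_jp_j}\le\frac{2\sqrt{np}}N\sum_j\sqrt{\alpha_j\alpha_j'}\le\frac{\sqrt{np}}8.$$

By induction, vectors of the second kind cover the parts of $H$ in these rectangles at total cost at most $16\cdot4^{1-r}\sqrt{np}/8=8\sqrt{np}/4^r$. Adding the two covers proves the result. □

**Corollary 3.1** *For every $s\ge2$, the $s\times s$ grid has a family of at most $s$ valid vectors that covers every staircase at cost $Cs/\log^2s$.*

*Proof* Apply Proposition 3.2 with the largest $r$ such that $\max(b_r,\mu_r)\le s$. Both $\log b_{r+1}$ and $\log\mu_{r+1}$ are $O(2^r)$, so maximality gives $2^r\ge c\log s$. □

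**Theorem 3.1** *For $n\ge4$ and $n\le M\le2^n$,*

$$\Gamma(n,n,M)\le\frac{C\,n}{\log M\,\log(2n/\log M)}.$$

*If also $M\ge n^3$, this bound is attained using staircase inequalities only.*

*Proof* Put $y=2n/\log M$, so that $2\le y\le n$. We must cover every staircase at cost $O(y/\log y)$. Let $s=\lceil64\,y\log y\rceil$. Then $y\le s\le y^8$, and hence $s/\log s\ge8y$.

If $s\ge n$, apply Corollary 3.1 to the whole grid. It uses at most $n\le M$ vectors, and its cost is $Cn/\log^2n\le Cs/\log^2y=O(y/\log y)$.

Suppose that $s<n$. Cut each maximal staircase into $k=\lceil(2n-1)/s\rceil\le3n/s$ consecutive pieces with at most $s$ points each. Let $B_1,\dots,B_k$ be the rectangles spanned by the pieces. They are disjoint, their sides are at most $s$, and every point of $B_i$ precedes every point of $B_{i+1}$. Such a sequence is determined by the side lengths and by the directions of the connecting steps, so at most $(2s^2)^k$ sequences occur.

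By translating and restricting the family of Corollary 3.1, assign to every rectangle with sides at most $s$ a family of at most $s$ valid vectors supported in it. This family covers the staircases of the rectangle at cost $\rho=Cs/\log^2s=O(y/\log y)$.

For each sequence $B_1,\dots,B_k$, form all sums $a_1+\dots+a_k$ with $a_i$ in the family of $B_i$. These sums are valid, because an ordered sequence meets at most one $B_i$. Their total number is at most $(2s^3)^k\le s^{4k}\le M$, since

$$4k\log s\le\frac{12n\log s}{s}\le\frac{12n}{8y}\le\log M.$$

Given $x\ge0$ supported on a maximal staircase $H$, use the rectangles of $H$ and choose $a_i$ with $a_i\cdot x\ge x(H\cap B_i)/\rho$. Their sum $a$ satisfies $a\cdot x\ge x(H)/\rho$. By Remark 2.1(2), $H$ is covered at cost $\rho$.

For the last assertion, apply the construction with $M'=\lfloor M/n^2\rfloor\ge n$ in place of $M$. Replace each valid vector by the at most $n^2$ staircases of Remark 2.1(1). Since $\log M'=\Theta(\log M)$, the bound changes only by a constant factor. □

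Theorems 2.1 and 3.1 together prove (1). They also determine the size required for a prescribed gap.

**Corollary 3.2** *For sufficiently large $n=p$ and $2\le\rho\le n/\log^2n$, the smallest relaxation with gap at most $\rho$ has size $2^{\Theta(n/(\rho\log\rho))}$.*

*Proof* Write $y=2n/\log M$. If a relaxation of size $M$, with $4\le M\le2^n$, has gap at most $\rho$, then Theorem 2.1 gives $y/\log y=O(\rho)$. Hence $y=O(\rho\log\rho)$, which is the lower bound. For large $n$ this also excludes $M\le4$.

If $\rho$ exceeds a suitable constant, the upper bound follows from Theorem 3.1 by taking $y$ to be a small constant multiple of $\rho\log\rho$. The assumption $\rho\le n/\log^2n$ ensures that $M\ge n$. For bounded $\rho$, use all maximal staircases, of which there are fewer than $4^n$. □

## 4 Conclusions

For the SOP with equally many elements and positions, we have determined up to a constant factor the best gap attainable in the assignment variables with any number of inequalities between $n$ and $2^n$. The exponential size of the staircase description cannot be avoided by accepting an approximation: even a gap of $n^{1-\epsilon}$, for fixed $0<\epsilon<1$, requires $2^{\Theta(n^\epsilon/\log n)}$ inequalities. At polynomial size, general coefficients give no asymptotic advantage over well-chosen staircases.

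These bounds concern relaxations fixed before the objective is known. They do not restrict the separation procedure or the path formulation of Fernández et al. (2013), and they show why devices of that kind are needed. The relaxations of Section 3 are obtained by sampling and involve large constants, so an explicit construction would be of interest. It also remains open to find the exact order of $\Gamma(n,p,M)$ when $n/p$ is unbounded, where Proposition 2.2 shows that the answer can be different.
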